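\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\lev}{\operatorname{level}}
\newcommand{\tier}{\operatorname{tier}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\Size}{\texttt{Size}}
\newcommand{\Peel}{\texttt{Peel}}
\newcommand{\Lg}{\textsf{large}}
\newcommand{\Sm}{\textsf{small}}

\title{Differentially Private Top-$k$ Queries over Large Domains:\\
Near-Optimal Composition for Every Population and Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

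\begin{document}
\maketitle

\begin{abstract}
We study how many top-$k$ queries can be answered on one dataset under user-level $(\eps,\delta)$-differential privacy. Each user has an attribute and holds an arbitrary set of items. Each query filters the users by attribute and asks for their $k$ most frequent items, to within a stated tolerance. We give an online algorithm that either answers a query within a polylogarithmic factor of its tolerance, or refuses it. With high probability, it refuses only when \emph{no} private algorithm could have met the tolerances requested so far. The competing algorithm may know all of the queries and every user's attribute in advance, but must be accurate whichever items the users hold. The result assumes $\eps\le1$, $\delta\le1/(20N)$ for at most $N$ users, tolerances of at least $1/\eps$, and a large item domain: four times the total number of items requested is enough. In the same setting, we show that one combinatorial quantity determines the optimal error of every workload on every population, up to polylogarithmic factors and an additive $1/\eps$. For filters with a constant number $v$ of range endpoints on $n$ users, its worst-case value is of order $\min\{n,(k/\eps^2)^{1/(v+2)}n^{v/(v+2)}\}$.
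\end{abstract}

\section{Introduction}

An analyst who explores a dataset rarely stops after one top-$k$ query. She asks for the most read articles, then for the most read articles among engineers, then among engineers in some age range, and so on. One user falls in many of these groups and may have read any number of articles. A differentially private system must decide how long it can keep answering.

Durfee and Rogers \cite{DR19} designed such a system. Their \emph{pay-what-you-get} composition theorem charges the analyst for the items she receives, so that $k^\star$ items in total require noise that scales with $\sqrt{k^\star}$. Later work found the optimal composition bounds for the underlying exponential mechanisms \cite{DDR20}. These bounds concern a fixed way of answering, on worst-case queries. When the budget runs out, they do not tell us whether the analyst has really asked for too much.

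For counting queries this question has a general answer. Related queries can share noise, and the optimal error of each workload is known up to polylogarithmic factors when the number of users is large \cite{NTZ13}. Those methods can be applied to top-$k$ queries one item at a time, but their error then grows polynomially with the number of items. This is too much for the large domains that motivate private selection.

We answer the question for top-$k$ queries over large domains. In our algorithm, each query comes with an error tolerance, and is either answered within a polylogarithmic factor of that tolerance or refused. With high probability, a refusal means that no private algorithm can meet the tolerances requested so far. This is a statement about the actual queries and the actual \emph{population}, by which we mean the list of the users' attributes. Only the users' item sets are taken to be worst case. The competing algorithm may be designed for these queries and this population, and need not protect the attributes. Ours learns the queries one at a time and protects attributes as well as items.

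The algorithm saves privacy in two ways. It repeats an earlier answer when the new filter selects nearly the same users as an earlier one. It also leaves the most heavily charged users out of a query when there are few of them. Our lower bound shows that, up to polylogarithmic factors, \emph{there is no other way to save}. This reduces the optimal error of any workload to a combinatorial quantity that we call its congestion.

\subsection{Related Work}

For one top-$k$ query, lower bounds that scale with $\sqrt k$ are due to Bafna and Ullman \cite{BU17} and Steinke and Ullman \cite{SU17}. Other work on a single query exploits gaps between counts \cite{ZW22} or handles an unknown domain \cite{DR19,DJR26}.

The closest result on many queries is that of Jain, Raskhodnikova, Sivakumar and Smith \cite{JRSS23}. They show that selecting the top item of every prefix of a stream of $n$ users, over a large domain, has optimal error about $n^{1/3}/\eps^{2/3}$. Their algorithm recomputes periodically, and their lower bound uses some records to direct successive answers toward different secrets. Both ideas reappear here. Up to logarithmic factors, this rate is the case of our characterization with one workload and one population. Li, Wang and Ye \cite{LWY26} study the same streaming problem with relative error.

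Several of our ingredients are known. Queries with tolerances appear in \cite{GHIM19}, caches of private answers in \cite{MHL22,KTC23}, and separate budgets for separate users in \cite{ESS15,FZ21}. Paying only for the tests whose outcome was not predicted goes back to the sparse vector technique and private multiplicative weights \cite{HR10}. The per-user form that we need is due to Kaplan, Mansour and Stemmer \cite{KMS21} and Cohen and Lyu \cite{CL23}; see also \cite{EKK26}. The PREM algorithm \cite{GGK25} uses such accounting to answer counting queries with relative error and polylogarithmic additive error. Section~\ref{sec:size} gives a coarser, online subroutine in the same spirit, based on Winnow \cite{Lit88}. The last step of our lower bound is the fingerprinting argument of \cite{BUV14,DSSUV15}, in the form used for selection in \cite{SU17}. Our contribution is the characterization for all workloads and populations, together with an online algorithm that attains it.

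\section{Preliminaries}

Let $\cU$ be a finite set of attributes and let $[d]$ be the set of items. User $i$ has an attribute $u_i\in\cU$ and an item set $x_i\subseteq[d]$ of any size, which is the \emph{unrestricted sensitivity} setting of \cite{DR19}. The \emph{population} of a dataset of $n$ users is $\bu=(u_1,\dots,u_n)$.

\begin{definition}[Differential Privacy \cite{DMNS06}]
An algorithm $M$ is $(\eps,\delta)$-differentially private (DP) if
\[
\Pr[M(D)\in S]\le e^{\eps}\Pr[M(D')\in S]+\delta
\]
for every set $S$ and all datasets $D,D'$ that differ by adding or removing one user. It is $(\eps,\delta)$-\emph{item-private} if this holds whenever $D,D'$ have the same population and differ in one user's item set.
\end{definition}

For an online algorithm, the output is the whole transcript of its interaction with any adaptive analyst. Item privacy gives no protection to attributes. For $\eps\le1$ it is implied by $(\eps/2,\delta/3)$-DP.

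A \emph{filter} is a set $F\subseteq\cU$. We say that user $i$ is in $F$ if $u_i\in F$. We write $n(F)$ for the number of users in $F$, and $n_V(F)$ for the number of them that belong to a set $V$ of users. Let $h^F_j$ be the number of users in $F$ who hold item $j$, and let $h^F_{(k)}$ be the $k$-th largest of these counts. A \emph{query} is a pair $(F,k)$ with $1\le k\le d$, and a \emph{workload} is a list of queries. An answer to $(F,k)$ is a list of $k$ distinct items. It is \emph{$\alpha$-accurate} if each of its items $j$ has $h^F_j\ge h^F_{(k)}-\alpha$.

\begin{definition}[Feasibility]\label{def:feasible}
A workload $(F_t,k_t)_t$ with tolerances $(\alpha_t)_t$ is \emph{feasible on $\bu$} if there is an $(\eps,\delta)$-item-private algorithm such that, for every dataset with population $\bu$ and every $t$, its answer to query $t$ is $\alpha_t$-accurate with probability at least $9/10$. The algorithm may depend on $\bu$, the workload and the tolerances.
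\end{definition}

\begin{definition}[Large Domain]\label{def:large}
The domain is \emph{large} for a workload if
\[
d\ \ge\ \min\Big\{4\sum_t k_t,\ \ N^2+4\max_t k_t\Big\}.
\]
\end{definition}

Throughout, $N$ is a public upper bound on $n$ and $\ell$ is a public upper bound on the number of queries. We assume $0<\eps\le1$ and $0<\delta\le1/(20N)$, and fix a failure probability $\beta\in(0,1)$. We bound all logarithms by
\[
\Gamma=\Big\lceil\log_2\frac{4Nd\ell\,|\cU|}{\beta\delta}\Big\rceil ,
\]
and make no attempt to optimize constants or powers of $\Gamma$.

\section{Main Algorithm and Results}

Our main procedure is Algorithm~\ref{algo:main}. It uses two subroutines from Section~\ref{sec:tools}. The first, $\Peel(h,k,\gamma)$, is the usual peeling exponential mechanism. The second, $\Size_\tau(A)$, is a coarse private test of the number of users in a set $A\subseteq\cU$. With high probability it says \Lg{} only if $n(A)\ge\tau$, and \Sm{} only if $n(A)\le11\Gamma\tau$.

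Queries are sorted into \emph{classes} by rounding the tolerance and $k$ up to powers of two. The class $(a,\hat k)$ has parameters
\begin{equation}\label{eq:params}
\tau=2^{15}\Gamma^4a,\qquad \gamma=\frac{4\Gamma}{\tau},\qquad
\Lambda=\Big\lfloor\frac{\eps^2\tau^2}{32\,\Gamma^6\,\hat k}\Big\rfloor .
\end{equation}
Each class keeps its own copy of $\Size_\tau$, its own cache, and its own counter $c(u)$ for each $u\in\cU$. Caches start empty and counters start at zero. Within a class, $\lev(u)=\min\{\Gamma,\lfloor c(u)/\Lambda\rfloor\}$, with $\lev(u)=\Gamma$ if $\Lambda=0$.

\begin{algorithm}[ht]
\caption{Handling one query}\label{algo:main}
\begin{algorithmic}
\State \textbf{Input:} Query $(F,k)$ and tolerance $\alpha\ge1/\eps$.
\State \textbf{Output:} A list of $k$ items, or a refusal.
\If{$\alpha>N$} return $(1,\dots,k)$.
\EndIf
\State Use the class with $a=2^{\lceil\log_2\alpha\rceil}$ and $\hat k=\min\{d,2^{\lceil\log_2k\rceil}\}$.
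\For{each $(F',o)$ in the cache}
  \If{$\Size_\tau(F\triangle F')=\Sm$} return the first $k$ items of $o$.
  \EndIf
\EndFor
\State Call $\Size_\tau(\{u\in F:\lev(u)\ge j\})$ for each $j=0,\dots,\Gamma$.
\State Let the \emph{cut} $j^\star$ be the greatest $j$ that gave \Lg, or $-1$ if there is none.
\If{$j^\star=\Gamma$} refuse the query and return.
\EndIf
\State Set $P=\{u\in F:\lev(u)\le j^\star\}$ and $o=\Peel(h^P,\hat k,\gamma)$.
\State Add $1$ to $c(u)$ for each $u\in P$, and add $(F,o)$ to the cache.
\State Return the first $k$ items of $o$.
\end{algorithmic}
\end{algorithm}

The algorithm reads the data only through filtered counts and filtered histograms. The work per query is polynomial in $n$, $d$, $|\cU|$, $\Gamma$ and the size of the cache.

\begin{theorem}\label{thm:privacy}
Running Algorithm~\ref{algo:main} on up to $\ell$ adaptively chosen queries is $(\eps,\delta)$-DP.
\end{theorem}

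Our main result says that its answers are accurate and its refusals are justified.

\begin{theorem}\label{thm:main}
Fix any dataset of at most $N$ users, with population $\bu$. Let an analyst adaptively submit up to $\ell$ queries $(F_t,k_t)$ with tolerances $\alpha_t\ge1/\eps$. With probability at least $1-\beta$, the following hold for all $t$.
\begin{enumerate}
\item If query $t$ is answered, the answer is $2^{21}\Gamma^5\alpha_t$-accurate.
\item If query $t$ is refused and the domain is large for queries $1,\dots,t$, then these queries with tolerances $\alpha_1,\dots,\alpha_t$ are not feasible on $\bu$.
\end{enumerate}
\end{theorem}

\subsubsection*{The Optimal Error of a Workload}

Behind every refusal is a family of well-separated filters that make heavy use of a common set of users.

\begin{definition}[Congestion]
Fix a population, a workload and $\tau>0$. A \emph{$\tau$-witness} is a nonempty set $Q$ of queries together with a set $V$ of users such that
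\[
n(F_t\triangle F_{t'})\ge\tau\ \text{ for all distinct }t,t'\in Q,
\qquad n_V(F_t)\ge\tau\ \text{ for all }t\in Q .
\]
Its load is the average, over the users in $V$, of the number of items requested by the queries in $Q$ that involve the user:
\[
\load(Q,V)=\frac1{|V|}\sum_{t\in Q}k_t\,n_V(F_t).
\]
The \emph{congestion} $C(\tau)$ is the greatest load of a $\tau$-witness, or $0$ if there is none. We set
\[
\alpha^\star=\sup\{\tau>0:\ C(\tau)\ge\eps^2\tau^2\},
\]
with $\alpha^\star=0$ if this set is empty.
\end{definition}

Note that $C$ is nonincreasing. The quantity $\alpha^\star$ is essentially the solution of $\tau=\sqrt{C(\tau)}/\eps$, so congestion plays the role that the total number of items plays in pay-what-you-get composition.

\begin{theorem}\label{thm:char}
The following hold for every population $\bu$ of at most $N$ users.
\begin{enumerate}
\item If the domain is large for a workload of at most $\ell$ queries, and the workload is feasible on $\bu$ with all tolerances equal to $\alpha$, then $\alpha\ge\alpha^\star/(2560\,\Gamma)-1$.
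\item There is an online $(\eps,\delta)$-DP algorithm, independent of $\bu$, that takes up to $\ell$ adaptive queries without tolerances and never refuses. With probability at least $1-\beta$, its answer to every query $t$ is $O(\Gamma^5(\alpha^\star_t+1/\eps))$-accurate, where $\alpha^\star_t$ is the value of $\alpha^\star$ for the first $t$ queries.
\end{enumerate}
\end{theorem}

Durfee and Rogers asked for instance-specific lower bounds when an algorithm may return only part of a top list. In the sense of Definition~\ref{def:feasible}, our lower bound covers this case, and depends only on the number of items that must be returned. See Corollary~\ref{cor:fewer}.

\subsection{Accuracy Comparisons}

Theorem~\ref{thm:char} turns questions about optimal error into counting problems. We defer the proof of the following examples to Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:rates}
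Let all queries have the same $k$.
\begin{enumerate}
\item Fix $r$ and let $\cU=\{-n,\dots,n\}^r$. Take as filters either all orthants $\{u:u\le\theta\}$, and put $v=r$, or all axis-parallel boxes, and put $v=2r$. For $n\ge2v$, the maximum of $\alpha^\star$ over populations of $n$ users is
\[
\Theta_v\Big(\min\big\{n,\ (k/\eps^2)^{1/(v+2)}\,n^{v/(v+2)}\big\}\Big).
\]
\item Let $n\ge2$, $m=\lceil2\log_2n\rceil$ and $\cU=\{0,1\}^m$, and take all conjunctions as filters. Some population of $n$ users has $\alpha^\star\ge\lfloor n/(2m)\rfloor$.
\end{enumerate}
\end{corollary}

Thus, over a large domain and for constant $k$ and $\eps$, the optimal worst-case error is about $n^{1/3}$ for prefixes, $n^{1/2}$ for intervals and $n^{2/3}$ for rectangles. Counting queries over these same filters need only polylogarithmic error \cite{DNPR10,CSS11}. For the same reason, the large domain assumption cannot simply be dropped: running a counting mechanism on each item gives error about $\sqrt d/\eps$ on these workloads.

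\subsection{Our Techniques}

We first describe the reasoning behind the algorithm.
\begin{enumerate}
\item Deciding whether two filters select nearly the same users is itself a private computation, and it is needed for every query. Since a coarse answer suffices, all of these decisions together can be made with polylogarithmic additive error, see Lemma~\ref{lem:size}.
\item It is not enough to use each user until her budget is gone. Many users could be exhausted separately, by queries that could have ignored them, and then be needed together. We therefore leave out the highest levels whenever they are thinly populated within the filter.
\item If anyone reaches the top level, then at some level at least half of the users who arrived there have moved on. The users who arrived there, and the queries cut at that level or above, form a witness of high load, see Lemma~\ref{lem:refusal}.
\end{enumerate}

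The lower bound must turn an arbitrary witness into a hard dataset without changing the population.
\begin{enumerate}
\item We give each query its own block of items, and choose their holders so that each block wins on its own filter. This must work even when the filters are nested, see Lemma~\ref{lem:steer}.
\item We thin $V$ so that each query depends on only a few of its users while the load is nearly preserved, see Lemma~\ref{lem:thin}. Random bits of these users decide the order within each block, and accurate answers reveal too much about them, see Lemma~\ref{lem:trace}.
\end{enumerate}

\section{Existing DP Tools and Extensions}\label{sec:tools}

\subsection{Selections and Predicted Tests}

The mechanism $\Peel(h,k,\gamma)$ makes $k$ selections in turn. Each is an exponential mechanism \cite{MT07} that picks a not yet selected item $j$ with probability proportional to $e^{\gamma h_j}$. The next lemma is a known consequence of the bounded range property \cite{DR19,CR21}.

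\begin{lemma}\label{lem:select}
Let $p,p'$ be the distributions of one selection on histograms $h,h'$, where $h'-h$ lies in $\{0,1\}^d$ or in $\{0,-1\}^d$. For $\lambda\ge1$ we have $\E_{j\sim p}(p_j/p'_j)^\lambda\le e^{\lambda^2\gamma^2/4}$.
\end{lemma}

\begin{proof}
Let $Z=\gamma(h'_j-h_j)$ for $j\sim p$, which lies in an interval of length $\gamma$. The expectation equals $(\E e^{Z})^\lambda\,\E e^{-\lambda Z}$. By Hoeffding's lemma this is at most $e^{(\lambda+\lambda^2)\gamma^2/8}$.
\end{proof}

A binary test needs to be paid for on only one of its two outcomes. The following is a version of the charging arguments in \cite{KMS21,CL23}.

\begin{lemma}\label{lem:test}
Let $p,p'$ be distributions on $\{0,1\}$ whose log-odds differ by at most $\eta$. If $\lambda\ge1$ and $\lambda\eta\le1/4$, then
\[
\E_{b\sim p}\big[(p_b/p'_b)^\lambda\,e^{-3\lambda^2\eta^2b}\big]\le1 .
\]
\end{lemma}

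\begin{proof}
Write $p'_b=p_be^{\theta b}/(1+p_1(e^\theta-1))$ with $|\theta|\le\eta$, and put $z=\lambda\theta$. Using $1+x\le e^x$, the expectation is at most
\[
\big(1+p_1(e^\theta-1)\big)^\lambda\big(1+p_1(e^{-z-3z^2}-1)\big)
\le\exp\Big(p_1\big[\lambda(e^\theta-1)+e^{-z-3z^2}-1\big]\Big).
\]
Let $y=z+z^2$, so that $\lambda(e^\theta-1)\le\lambda(\theta+\theta^2)\le y$. Since $|y|\le\frac54|z|\le\frac12$, we have $\ln(1-y)\ge-y-y^2\ge-z-3z^2$. The term in square brackets is therefore at most $0$.
\end{proof}

\subsection{Coarse Counting}\label{sec:size}

We now define $\Size_\tau$. It keeps a counter $m(u)$ for each attribute, initially $0$, and sets $\tier(u)=\min\{\Gamma,\lfloor m(u)/(10\Gamma)\rfloor\}$. For each tier $j<\Gamma$ it keeps weights $w_j(u)$, initially $1/(2|\cU|)$. Its noise is logistic:
\begin{equation}\label{eq:noise}
\Pr[\xi\ge z]=\frac1{1+e^{\eta z}},\qquad \eta=\frac{\eps}{16\,\Gamma^{5/2}} .
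\end{equation}

\begin{algorithm}[ht]
\caption{$\Size_\tau$; coarse test of the number of users in a set}\label{algo:size}
\begin{algorithmic}
\State \textbf{Input:} A set $A\subseteq\cU$.
\State \textbf{Output:} \Lg{} or \Sm.
\State Set $A_j=\{u\in A:\tier(u)=j\}$ for all $j<\Gamma$.
\For{$j=0,\dots,\Gamma-1$}
  \State The \emph{guess} is \Lg{} if $\sum_{u\in A_j}w_j(u)\ge1$, and \Sm{} otherwise.
  \State Set $\theta=2\tau$ if the guess is \Lg, and $\theta=10\tau$ otherwise.
  \State Draw a fresh $\xi$. The \emph{verdict} is \Lg{} if $n(A_j)+\xi\ge\theta$, and \Sm{} otherwise.
  \If{the verdict differs from the guess (a \emph{mistake})}
    \State For each $u\in A_j$, double $w_j(u)$ if the verdict is \Lg, and halve it otherwise.
    \State For each $u\in A_j$, add $1$ to $m(u)$.
  \EndIf
\EndFor
\State Return \Lg{} if some verdict was \Lg, and \Sm{} otherwise.
\end{algorithmic}
\end{algorithm}

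\begin{lemma}\label{lem:size}
Suppose that $|\xi|\le\tau$ for all noise draws in a sequence of calls to $\Size_\tau$. Then $n(A)\ge\tau$ whenever the output is \Lg, and $n(A)\le11\Gamma\tau$ whenever it is \Sm.
\end{lemma}

\begin{proof}
A verdict of \Lg{} implies $n(A_j)\ge\tau$, and a verdict of \Sm{} implies $n(A_j)\le11\tau$. It remains to show that no user's attribute ever reaches tier $\Gamma$, so that $n(A)=\sum_{j<\Gamma}n(A_j)$ in every call.

Let $V_j$ be the set of users whose attribute ends at tier $j$ or higher. Fix $j<\Gamma$. Let $M_+$ and $M_-$ be the numbers of mistakes at tier $j$ that doubled and halved weights. Let $S_+$ and $S_-$ be the sums of $n(A_j)$ over these two kinds of mistakes.

The total weight starts at $1/2$ and stays positive. A doubling adds less than $1$ and a halving removes at least $1/2$, so $M_-\le2M_+$. A doubling has $n(A_j)\ge9\tau$ and a halving has $n(A_j)\le3\tau$. Hence $S_-\le6\tau M_+\le\frac23S_+$.

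No weight ever exceeds $2$, and every user counted in some $n(A_j)$ belongs to $V_j$. With the final weights, this gives
\[
S_+-S_-=\sum_{i\in V_j}\log_2\big(2|\cU|\,w_j(u_i)\big)\le|V_j|\log_2(4|\cU|)\le\Gamma|V_j| .
\]
It follows that $S_+\le3\Gamma|V_j|$ and $S_++S_-\le5\Gamma|V_j|$. Each user in $V_{j+1}$ was counted in $10\Gamma$ mistakes at tier $j$, so $|V_{j+1}|\le|V_j|/2$. We conclude that $|V_\Gamma|\le N2^{-\Gamma}<1$.
\end{proof}

\section{Privacy Analysis}

Counters are attached to attributes, whether or not any user has them. Consequently, all of the bookkeeping is determined by earlier queries and random outcomes, and has no other dependence on the data.

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix neighboring datasets $D,D'$, and let $u$ be the attribute of the user in which they differ. We may assume that the analyst is deterministic. We prove privacy of the longer transcript that lists every verdict and every selection. A prefix of this transcript determines all weights, counters and caches, as well as the next step. Let $Z_s$ be the log-ratio of the conditional probabilities of the outcome of step $s$ under $D$ and $D'$.

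Put $\lambda=2\Gamma/\eps$, so that $\lambda\ge1$ and $\lambda\eta\le1/4$. We assign a charge $\rho_s$ to each step. A mistake with $u\in A_j$ has charge $3\eta^2$. A selection with $u\in P$ has charge $\gamma^2/4$. All other steps have charge $0$. We claim that under $D$,
\[
\E\big[e^{\lambda Z_s-\lambda^2\rho_s}\mid\text{earlier steps}\big]\le1 .
\]
If $u$ is outside the set $A_j$ or $P$ used by the step, then $Z_s=0$. For a selection with $u\in P$, the claim is Lemma~\ref{lem:select}. For a verdict with $u\in A_j$, the log-odds of a mistake are $\pm\eta(n(A_j)-\theta)$, and the claim is Lemma~\ref{lem:test}.

Attributes at tier $\Gamma$ are in no $A_j$, and attributes at level $\Gamma$ are in no $P$. So on every transcript, each class charges at most $10\Gamma^2$ mistakes and $\Gamma\Lambda\hat k$ selections. By \eqref{eq:params} and \eqref{eq:noise}, its total charge is at most
\[
30\Gamma^2\eta^2+\frac{\Gamma\Lambda\hat k\gamma^2}{4}\le\frac{\eps^2}{8\Gamma^3}+\frac{\eps^2}{8\Gamma^3}.
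\]
There are at most $\Gamma^2$ classes, so $\lambda^2\sum_s\rho_s\le\Gamma$. The total loss $Z=\sum_sZ_s$ therefore satisfies $\E e^{\lambda Z}\le e^\Gamma$. By Markov's inequality, $\Pr[Z>\eps]\le e^{\Gamma-\lambda\eps}=e^{-\Gamma}\le\delta$, which implies $(\eps,\delta)$-DP.
\end{proof}

\section{Accuracy Analysis}

We call a run \emph{good} if two conditions hold in every class. First, every noise draw has $|\xi|\le\tau$. Second, every selection picks an item whose count is within $\tau$ of the largest count still available.

\begin{lemma}\label{lem:good}
A run on at most $\ell$ adaptive queries is good with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Since $a\ge1/\eps$, we have $\eta\tau\ge4\Gamma$. Given the past, a noise draw fails with probability at most $2e^{-4\Gamma}$, and a selection fails with probability at most $de^{-\gamma\tau}=de^{-4\Gamma}$. There are at most $\ell(\ell+\Gamma)\Gamma$ draws and $\ell d$ selections. As $\ell d\le\beta2^\Gamma/4$, and each of $\ell+\Gamma$, $\Gamma$ and $d$ is at most $2^\Gamma$, each kind of failure has total probability at most $\beta/2$.
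\end{proof}

\begin{lemma}\label{lem:answers}
In a good run, every answer to a query with tolerance $\alpha$ is $2^{21}\Gamma^5\alpha$-accurate.
\end{lemma}

\begin{proof}
The case $\alpha>N$ is trivial. Otherwise, the answer to $(F,k)$ consists of the first $k$ items of $\Peel(h^P,\hat k,\gamma)$, where $P$ was formed for a filter $F'$ that may equal $F$. By Lemma~\ref{lem:size}, $n(F\triangle F')\le11\Gamma\tau$. The set $F'\setminus P$ consisted of the levels above the cut and was declared \Sm, so $n(F'\setminus P)\le11\Gamma\tau$. Each returned item $j$ has $h^P_j\ge h^P_{(k)}-\tau$, and hence
\[
h^F_j\ge h^P_{(k)}-\tau-n(P\setminus F)\ge h^F_{(k)}-\tau-n(F\triangle P)\ge h^F_{(k)}-23\Gamma\tau .
\]
Finally, $a\le2\alpha$ gives $23\Gamma\tau\le2^{21}\Gamma^5\alpha$.
\end{proof}

\begin{lemma}\label{lem:refusal}
Suppose that a query of class $(a,\hat k)$ is refused in a good run. Then the queries of this class submitted so far, including the refused one, have
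\[
C(\tau)\ge\frac{\eps^2\tau^2}{256\,\Gamma^6}=2^{22}\Gamma^2\eps^2a^2 .
\]
\end{lemma}

\begin{proof}
Every query of the class has $k_t\ge\hat k/2$. By Lemma~\ref{lem:size}, the refused filter contains at least $\tau$ users at level $\Gamma$. If $\Lambda=0$, the refused query and these users form a $\tau$-witness of load at least $\hat k/2>\eps^2\tau^2/(64\Gamma^6)$.

Suppose that $\Lambda\ge1$, so that $\Lambda\hat k\ge\eps^2\tau^2/(64\Gamma^6)$. Let $V_j$ be the set of users who are now at level $j$ or higher. Since $|V_\Gamma|\ge1$ and $|V_0|<2^\Gamma$, some $j<\Gamma$ has $|V_{j+1}|\ge|V_j|/2$. Let $Q$ be the set of queries that were added to the cache with a cut of at least $j$.

A filter enters the cache only after its symmetric difference with each cached filter has been declared \Lg. The filters of $Q$ are therefore pairwise at least $\tau$ apart. When one of them was processed, it contained at least $\tau$ users at or above its cut. Levels never decrease, so these users are in $V_j$.

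Each user in $V_{j+1}$ took part in $\Lambda$ calls to $\Peel$ while at level $j$, and each of these calls had a cut of at least $j$. So $Q$ is nonempty, $(Q,V_j)$ is a $\tau$-witness, and
\[
\load(Q,V_j)\ge\frac{\hat k}{2}\cdot\frac{\Lambda|V_{j+1}|}{|V_j|}\ge\frac{\Lambda\hat k}{4}. \qedhere
\]
\end{proof}

\section{Lower Bound for Every Population}

In this section we prove the following converse, and then deduce Theorems~\ref{thm:main} and~\ref{thm:char}.

\begin{lemma}\label{lem:lower}
Let $a\ge1$ be an integer. Suppose that a workload of at most $\ell$ queries is feasible on $\bu$ with all tolerances at most $a$, and that the domain is large for it. Then
\[
C(\tau)\le800\,(40\,\Gamma\eps a)^2<2^{21}\Gamma^2\eps^2a^2\qquad\text{for all }\tau\ge2560\,\Gamma a .
\]
\end{lemma}

Throughout the section we put $s=40a$ and fix $\tau\ge64\Gamma s$. For a set $Q$ of queries we write $k(Q)=\sum_{t\in Q}k_t$.

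\subsection{Preparing a Witness}

We first arrange that the filters have comparable sizes, and that the load is still high if each query counts only $s$ users.

\begin{lemma}\label{lem:thin}
Let $(Q,V)$ be a $\tau$-witness. There are a nonempty $Q'\subseteq Q$, a set $V'\subseteq V$ and a number $R$ such that $R\le n(F_t)<2R$ and $n_{V'}(F_t)\ge s$ for all $t\in Q'$, and
\[
\frac{s\,k(Q')}{|V'|}\ge\frac{\load(Q,V)}{8\Gamma^2}.
\]
\end{lemma}

\begin{proof}
Split $Q$ according to the dyadic ranges of $n(F_t)$ and of $n_V(F_t)$. There are at most $\Gamma^2$ parts, so some part $Q_0$ has $\load(Q_0,V)\ge\load(Q,V)/\Gamma^2$. Let $R$ and $H$ be the least values of $n(F_t)$ and $n_V(F_t)$ on $Q_0$. Then $H\ge\tau\ge2s$ and $\load(Q_0,V)\le2Hk(Q_0)/|V|$.

Form $V'$ by keeping each user of $V$ independently with probability $2s/H$, and let $Q'=\{t\in Q_0:n_{V'}(F_t)\ge s\}$. For $t\in Q_0$, the count $n_{V'}(F_t)$ is binomial with mean at least $2s$. By Chebyshev's inequality, $t\in Q'$ with probability at least $1-2/s\ge1/2$. Thus $\E\,k(Q')\ge k(Q_0)/2$, while $\E|V'|=2s|V|/H$. Some outcome therefore has $Q'\ne\emptyset$ and
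\[
\frac{s\,k(Q')}{|V'|}\ge\frac{Hk(Q_0)}{4|V|}\ge\frac{\load(Q_0,V)}8 . \qedhere
\]
\end{proof}

Next we choose the users who will hold the items meant for query $t$. Taking all users in $F_t$ would fail, because the items of a larger filter would then tie with them on $F_t$. We instead let larger filters use a smaller fraction of their users.

\begin{lemma}\label{lem:steer}
For $Q'$ as in Lemma~\ref{lem:thin}, there are sets $W_t$ of users in $F_t$ such that
\[
|W_t|\ge4s\qquad\text{and}\qquad n_{W_{t'}}(F_t)\le|W_t|-(4s-1)
\]
for all $t\in Q'$ and all $t'\in Q'\setminus\{t\}$.
\end{lemma}

\begin{proof}
Let $W_t$ be a uniformly random set of $\lceil n(F_t)/8+3R/4\rceil$ users in $F_t$. This size lies between $n(F_t)/2$ and $n(F_t)$, so $|W_t|\ge\tau/2\ge4s$.

Fix $t\ne t'$ and put $x=n(F_{t'}\setminus F_t)$ and $y=n(F_t\setminus F_{t'})$. Then $x+y\ge\tau$ and $|W_t|-|W_{t'}|\ge(y-x)/8-1$. Let $Y$ be the number of users of $W_{t'}$ who are not in $F_t$. It is hypergeometric with $x$ draws and mean at least $x/2$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives $\Pr[Y<\E Y-z]\le e^{-2z^2/x}$ when $x>0$. Hence, for every $x\ge0$,
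\[
\Pr\Big[Y<\frac x2-\frac{x+y}{16}\Big]\le e^{-(x+y)/128}\le e^{-2\Gamma}.
\]
There are at most $\ell^2<e^{2\Gamma}$ ordered pairs, so we can fix sets for which none of these events occurs. For every pair we then have
\[
|W_t|-n_{W_{t'}}(F_t)=|W_t|-|W_{t'}|+Y\ge\frac{y+5x}{16}-1\ge\frac\tau{16}-1\ge4s-1. \qedhere
\]
\end{proof}

\subsection{Fingerprinting}

\begin{lemma}\label{lem:trace}
Let $Q',V'$ be as in Lemma~\ref{lem:thin}. If $d\ge4k(Q')$ and the queries in $Q'$ are feasible on $\bu$ with tolerance $a$, then $s\,k(Q')/|V'|\le100\,\eps^2s^2$.
\end{lemma}

\begin{proof}
Take the sets $W_t$ of Lemma~\ref{lem:steer}. For each $t\in Q'$, fix a set $V_t\subseteq V'$ of exactly $s$ users in $F_t$, and a block $B_t$ of $4k_t$ items. The blocks are disjoint.

We build a random dataset with population $\bu$. For each $j\in B_t$, independently draw $p_j$ uniformly from $[0,1]$, and then draw independent bits $b_{ij}\sim\mathrm{Bernoulli}(p_j)$ for $i\in V_t$. Item $j$ is held by all users in $W_t\setminus V_t$, by the users $i\in V_t$ with $b_{ij}=1$, and by nobody else. Items outside the blocks are held by nobody.

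Let $o_t$ be the answer to query $t$ of the algorithm given by feasibility. For $i\in V'$ define
\[
T_i=\sum_{t:\,i\in V_t}\ \sum_{j\in o_t\cap B_t}(b_{ij}-p_j),\qquad K_i=\sum_{t:\,i\in V_t}k_t .
\]
Then $|T_i|\le K_i$ and $\sum_iK_i=s\,k(Q')$. We bound $\sum_i\E T_i$ from both sides.

\emph{Accuracy.} For $j\in B_t$, let $X_j=\sum_{i\in V_t}b_{ij}$. Its count on $F_t$ is $|W_t\setminus V_t|+X_j\ge|W_t|-s$. By Lemma~\ref{lem:steer}, each item outside $B_t$ has count at most $|W_t|-3s+1$ on $F_t$. The difference is at least $2s-1>a$. So an $a$-accurate answer lies inside $B_t$, and each of its items has $X_j\ge X^*_t-a$, where $X^*_t$ is the $k_t$-th largest $X_j$ in the block.

Given the dataset, the answers are independent of the $p_j$, and $p_j$ has mean $(X_j+1)/(s+2)$. Therefore
\[
\sum_i\E T_i=\sum_{t\in Q'}\E\sum_{j\in o_t\cap B_t}(X_j-sp_j)=\sum_{t\in Q'}\E\sum_{j\in o_t\cap B_t}\frac{2X_j-s}{s+2}.
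\]
Let $G_t=(2X^*_t-2a-s)/(s+2)$, which is at most $1$. The last inner sum is at least $k_tG_t$ when $o_t$ is accurate, and is always at least $-k_t$. Its mean is thus at least $k_t(\E G_t-2/10)$.

The $X_j$ are independent and uniform on $\{0,\dots,s\}$, so they are distributed as $\lfloor(s+1)U_j\rfloor$ for independent uniform $U_j\in[0,1)$. The $k$-th largest of $4k$ uniform variables has mean $(3k+1)/(4k+1)\ge3/4$. Hence $\E X^*_t\ge(3s-1)/4$, and $\E G_t\ge(18a-\frac12)/(40a+2)\ge2/5$. We obtain
\begin{equation}\label{eq:corr}
\sum_i\E T_i\ge k(Q')/5 .
\end{equation}

\emph{Privacy.} Fix $i$. Run the algorithm on the dataset in which the bits of user $i$ are redrawn, using the same $p_j$. Define $T_i'$ as $T_i$, with the answers of this run but the original bits. Given the $p_j$ and these answers, $T'_i$ is a sum of at most $K_i$ independent centered bits. So $\E T'_i=0$ and $\E|T'_i|\le\sqrt{K_i}/2$.

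Now condition on the $p_j$ and on both datasets, which differ only in the item set of user $i$. Applying item privacy to tail probabilities, integrating over $[0,K_i]$ and averaging gives
\[
\E(T_i)_+\le e^\eps\,\E(T'_i)_++\delta K_i,\qquad \E(T_i)_-\ge e^{-\eps}\,\E(T'_i)_--\delta K_i .
\]
As $\eps\le1$, it follows that $\E T_i\le2\eps\,\E|T'_i|+2\delta K_i\le\eps\sqrt{K_i}+2\delta K_i$. By Cauchy--Schwarz,
\[
\sum_i\E T_i\le\eps\sqrt{|V'|\,s\,k(Q')}+2\delta s\,k(Q').
\]
Since $s\le N$, the last term is at most $k(Q')/10$. Comparing with \eqref{eq:corr} gives $k(Q')\le100\,\eps^2s|V'|$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $L=800\,\Gamma^2\eps^2s^2$, and note that $L\le\tau^2/4$. Suppose that some $\tau$-witness $(Q,V)$ has load greater than $L$. Keeping $V$ fixed, take $Q$ to be minimal with this property.

We first check that $d\ge4k(Q)$. This is immediate if $d\ge4\sum_tk_t$, so assume that $d\ge N^2+4\max_tk_t$. Each $t\in Q$ contributes at least $k_t\tau/N$ to the load. For any $t_0\in Q$, minimality then gives $k(Q\setminus\{t_0\})\le LN/\tau\le\tau N/4$. A $\tau$-witness exists only if $\tau\le N$, so $4k(Q)\le N^2+4k_{t_0}\le d$.

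Lemmas~\ref{lem:thin} and~\ref{lem:trace} now give $\load(Q,V)\le8\Gamma^2\cdot100\,\eps^2s^2=L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good} it suffices to consider a good run. The first claim is Lemma~\ref{lem:answers}. For the second, let the refused query have class $(a,\hat k)$, and consider the queries of this class submitted so far. Their tolerances are at most $a$, and the domain is large for them. By Lemma~\ref{lem:refusal} they have $C(\tau)\ge2^{22}\Gamma^2\eps^2a^2$ at $\tau=2^{15}\Gamma^4a$. By Lemma~\ref{lem:lower} they are not feasible on $\bu$, so neither is any workload that contains them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For the first claim, apply Lemma~\ref{lem:lower} with $a=\lfloor\alpha\rfloor+1$. Every $\tau\ge2560\,\Gamma a$ has $C(\tau)<2^{21}\Gamma^2\eps^2a^2<\eps^2\tau^2$, so $\alpha^\star\le2560\,\Gamma(\alpha+1)$.

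For the second, submit each query to Algorithm~\ref{algo:main} with tolerances $1/\eps,2/\eps,4/\eps,\dots$ until it is answered. This takes at most $\log_2N+2\le2N$ submissions, so we run the algorithm with $2N\ell$ in place of $\ell$, which at most doubles $\Gamma$. Privacy follows from Theorem~\ref{thm:privacy}. Repeated submissions do not change the congestion, because a witness contains no two equal filters.

Consider a submission of query $t$ with tolerance at least $\alpha^\star_t$. Its class has $\tau\ge2a>\alpha^\star_t$, so the first $t$ queries satisfy $C(\tau)\le C(2a)<4\eps^2a^2$. By Lemma~\ref{lem:refusal}, it is not refused in a good run. Query $t$ is therefore answered at a tolerance of at most $\max\{2\alpha^\star_t,1/\eps\}$, and Lemmas~\ref{lem:good} and~\ref{lem:answers} complete the proof.
\end{proof}

Finally, the competing algorithm does not escape the lower bound by returning only part of a longer top list.

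\begin{corollary}\label{cor:fewer}
Let $\bar k_t\ge k_t$ and $d\ge4\sum_t\bar k_t$. Weaken Definition~\ref{def:feasible} so that the $k_t$ items returned for query $t$ need only have counts of at least $h^{F_t}_{(\bar k_t)}-\alpha_t$. Then Lemma~\ref{lem:lower} and Theorems~\ref{thm:main} and~\ref{thm:char} still hold.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:trace}, use blocks of $4\bar k_t$ items and let $X^*_t$ be the $\bar k_t$-th largest value in the block. The blocks fit in the domain by assumption, and the bound on $\E X^*_t$ is unchanged. The rest of the argument uses only the number $k_t$ of returned items.
\end{proof}

\section{Conclusions and Future Directions}

For users with arbitrary item sets from a large domain, we have determined the optimal error of every workload of filtered top-$k$ queries on every population, up to polylogarithmic factors and an additive $1/\eps$. One online algorithm attains it, by repeating answers and by leaving out a few heavily charged users.

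Our constants and powers of $\Gamma$ are too large for deployment, and the running time grows with $|\cU|$. The selection step also treats $[d]$ as known, whereas the algorithms of \cite{DR19} read only the largest counts. It would be useful to remove these limitations. Our lower bound lets each user hold many items, and we leave open the optimal error when the domain is small or each user holds few items. In those regimes, a characterization would have to combine congestion with the geometry of counting workloads.

\appendix

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\begin{proof}
In the first part, each filter is an intersection of $v$ one-sided conditions on single coordinates. Record for each condition the number of users who violate it, which gives a vector in $[0,n]^v$. Conditions on the same side of the same coordinate are nested, so $n(F\triangle F')$ is at most the $\ell_1$ distance between the vectors of $F$ and $F'$. A half-open cube of side $\tau/v$ thus contains the vector of at most one filter of a $\tau$-witness. Hence $C(\tau)\le k(vn/\tau+1)^v$, and $C(\tau)=0$ for $\tau>n$. This gives the upper bound on $\alpha^\star$.

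For the lower bound, take an integer $\tau$ with $1\le\tau\le n/(2v)$, and let $g=\lfloor n/(2v\tau)\rfloor$. Use the $v$ positive half-axes for orthants, and all $v$ half-axes for boxes. On each of them place $\tau$ users at each distance $1,\dots,g$ from the origin. Place the remaining users, at least $n/2$ of them, at the origin, and let $V$ be this last set. Choosing an endpoint at a distance in $\{0,\dots,g\}$ on each half-axis gives $(g+1)^v$ filters that contain $V$ and are pairwise at least $\tau$ apart. So $C(\tau)\ge k(n/(2v\tau))^v$. This is at least $\eps^2\tau^2$ for
\[
\tau=\Big\lfloor\min\Big\{\frac n{2v},\ \Big(\frac k{\eps^2}\Big)^{1/(v+2)}\Big(\frac n{2v}\Big)^{v/(v+2)}\Big\}\Big\rfloor ,
\]
and the minimum is at least $1$.

For the second part, let $\tau=\lfloor n/(2m)\rfloor$, which we may assume is positive. Place $\tau$ users at each standard basis vector, and let $V$ consist of the remaining users, placed at the origin. For each set of coordinates, take the conjunction stating that these coordinates are zero. These $2^m$ filters contain $V$ and are pairwise at least $\tau$ apart, so $C(\tau)\ge2^m\ge n^2\ge\eps^2\tau^2$.
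\end{proof}

\end{document}
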